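# The variance cost of an unknown intensity in local polynomial estimation of the pair correlation function from replicated point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m\ge2$ independent copies of an inhomogeneous point process are observed in $D\subset\mathbb R^d$. The local polynomial estimator of Xu et al. (2020) recovers the isotropic pair correlation function $g$ without knowledge of the intensity, at the price of a factor $1+g(r)/(m-1)$ in its asymptotic variance. We determine when this factor can be removed without changing the smoothing bias. We work at a fixed lag $r>0$, under fourth-order moment and mixing conditions. Let $h$ be the bandwidth and $\beta\ge0$ the $L^2$-smoothness of the intensity, where $\beta=0$ requires only boundedness. If $m|D|h^{d+4\beta}\to0$, a new estimator has the same limit law as if the intensity were known. For fixed $m$ and growing cubes we prove matching lower bounds, with exact constants, near a family of Cox processes. The new estimator is locally asymptotically minimax below the threshold, and that of Xu et al. is so above it. At the threshold, no asymptotically unbiased estimator avoids the factor.

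**MSC2020 subject classifications:** Primary 62M30, 62G20; secondary 60G55.

**Keywords and phrases:** Asymptotic efficiency, estimating equations, local asymptotic normality, nuisance function, replicated point patterns.

## 1. Introduction

The pair correlation function (PCF) describes attraction and repulsion between the points of a pattern, after variation in the intensity has been accounted for. The intensity is rarely known, and it need not be smooth. It is therefore natural to ask how much precision is lost by not knowing it.

For a single pattern, the usual estimators reweight each pair by estimated intensities (Baddeley et al., 2000; Jalilian et al., 2019). Shaw et al. (2021) divide instead by an aggregate of the intensity, which they estimate by kernel smoothing. Central limit theorems in the stationary case are due to Heinrich (1988) and Heinrich and Klein (2014). Mastrilli (2025) gives a minimax lower bound for the rate of PCF estimation when the process is stationary with unit intensity. In cosmology, where pair counts are divided by counts from a simulated catalogue, the noise in the denominator has been studied by Baxter and Rozo (2013) and Keihänen et al. (2019).

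The closest work is Xu et al. (2020). With $m$ replicates, they eliminate the intensity by comparing pairs within replicates with pairs between replicates. Their Theorem 3.1 gives a normal limit for the resulting local polynomial estimator, with variance
$$\sigma_1^2=\sigma_0^2\Big\{1+\frac{g(r)}{m-1}\Big\},$$
where $\sigma_0^2$ is the variance for a known intensity. For Poisson processes the factor is $m/(m-1)$, as in the problem of Neyman and Scott (1948). For clustered processes it can be much larger. One of the Thomas processes simulated by Xu et al. has $g\approx12$ at short lags, which would give a factor of about 13 with two replicates. To our knowledge, it has not been settled whether this loss is necessary.

We show that the answer depends on $m|D|h^{d+4\beta}$. When this quantity tends to zero, an orthogonal series estimate of the denominator reduces the variance to $\sigma_0^2$ and leaves the centering unchanged (Theorem 3.1). For $d\ge2$ this covers a range of bandwidths with no smoothness assumption on the intensity. The reason goes back to Schoenberg (1938): radial positive definite functions are automatically smooth away from the origin. Our central limit theorem also covers the original estimator, using joint intensities of order at most four and a weaker mixing bound.

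For fixed $m$, Theorem 3.2 shows that neither the threshold nor the two variances can be improved. It applies to arbitrary estimators of the same smoothed target, near Cox processes for which $g(r)$ may take any positive value. Randomizing a nuisance function is a familiar way of proving lower bounds for rates (Ritov and Bickel, 1990; Wang et al., 2008). Here we perturb the intensity by random plane waves and evaluate the likelihood precisely enough to obtain the constant.

## 2. Methodology

Let $X_1,\dots,X_m$, $m\ge2$, be independent copies of a simple point process $X$ on a bounded window $D$, and put $N=m|D|$. The joint intensities $\lambda^{(k)}$ are set to zero outside $D^k$, and $\lambda=\lambda^{(1)}$. We assume that $\lambda^{(2)}(x,y)=\lambda(x)\lambda(y)g(\|x-y\|)$. Throughout, $0<r<R$ are fixed.

### 2.1. Pairs within and between replicates

For a function $f$ on $[0,R]$, extended by zero, define
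$$\hat\mu(f)=\frac1N\sum_{i}\sum_{x,y\in X_i}^{\ne}f(\|x-y\|),\qquad \hat\nu(f)=\frac1{N(m-1)}\sum_{i\ne j}\sum_{x\in X_i,\,y\in X_j}f(\|x-y\|).$$
Campbell's formula gives $\mathbb E\hat\mu(f)=\int fg\gamma$ and $\mathbb E\hat\nu(f)=\int f\gamma$, where
$$\gamma(t)=\frac{t^{d-1}}{|D|}\int_{S^{d-1}}\int\lambda(x)\lambda(x+tu)\,dx\,du .$$
Apart from known factors, $\gamma$ is the normalization used by Shaw et al. (2021).

### 2.2. The local polynomial estimator

Fix a kernel $K$ and a degree $p\ge0$. Let $A(t)=(1,t,\dots,t^p)^T$, $e=A(0)$, and
$$A_h(t)=A\Big(\frac{t-r}h\Big),\qquad K_h(t)=\frac1hK\Big(\frac{t-r}h\Big),\qquad f_\theta=K_hA_h\exp(\theta^TA_h).$$
The estimator of Xu et al. (2020) is $\hat g=\exp(e^T\hat\theta)$, where $\hat\theta$ solves
$$\hat\mu(f_0)=\hat\nu(f_\theta).\tag{2.1}$$
Their limit theorem centers it at $g^*=\exp(e^T\theta^*)$, where $\theta^*$ solves
$$\int f_0\,g\gamma=\int f_\theta\,\gamma.\tag{2.2}$$
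Thus $g^*-g(r)$ is the smoothing bias.

### 2.3. An orthogonal series denominator

Both sides of (2.1) use only distances within $h$ of $r$, although $\gamma$ may be estimable from a wider range. Let $\phi_0=R^{-1/2}$ and $\phi_k(t)=(2/R)^{1/2}\cos(k\pi t/R)$. Take $\chi\in C_c^\infty(0,R)$ with $0\le\chi\le1$ and $\chi=1$ near $r$. For an integer $L\ge1$, put
$$\tilde\gamma(t)=\max\Big\{0,\ \sum_{k=0}^L\hat\nu(\chi\phi_k)\,\phi_k(t)\Big\}.$$
The proposed estimator is $\tilde g=\exp(e^T\tilde\theta)$, where $\tilde\theta$ solves
$$\hat\mu(f_0)=\int f_\theta\,\tilde\gamma.\tag{2.3}$$
For $p=0$ it equals $\hat\mu(K_h)/\int K_h\tilde\gamma$. It requires neither an estimate of $\lambda$ nor an edge correction. Either estimator is set to 1 if its equation has no unique root.

## 3. Asymptotic properties

The quantities $m,D,h,L$ and the law of $X$ may depend on an index $n\to\infty$. We always assume that $h\to0$ and $Nh\to\infty$. Define
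$$Q_k=\int K(t)^kA(t)A(t)^T\gamma(r+ht)\,dt,\qquad k=1,2,$$
$$\sigma_0^2=2g(r)\,e^TQ_1^{-1}Q_2Q_1^{-1}e,\qquad \sigma_1^2=\sigma_0^2\Big\{1+\frac{g(r)}{m-1}\Big\}.\tag{3.1}$$

### 3.1. Limiting distributions

Fix $C_0\ge1$, $\varepsilon>0$, $\beta\ge0$ and a sequence $\zeta_n\to0$. We use the following conditions.

**[C1]** $\lambda^{(k)}\le C_0$ for $k\le4$.

**[C2]** $C_0^{-1}\le g(r)\le C_0$, and $|g(t)-g(r)|\le\zeta_n$ for $|t-r|\le h$.

**[C3]** For $j,k\in\{1,2\}$ and all configurations $\mathbf x$ of $j$ points and $\mathbf y$ of $k$ points,
$$\int_{\mathbb R^d}\big|\lambda^{(j+k)}(\mathbf x,\mathbf y+z)-\lambda^{(j)}(\mathbf x)\lambda^{(k)}(\mathbf y+z)\big|\,dz\le C_0 .$$

**[C4]** $K$ is a bounded probability density that vanishes outside $[-1,1]$.

**[C5]** The eigenvalues of $Q_1$ and $Q_2$ are at least $C_0^{-1}$.

Let $\alpha_X(s;v,\infty)$ be the supremum of the strong mixing coefficient between $X\cap E_1$ and $X\cap E_2$, over sets with $|E_1|\le v$ that are at least $s$ apart in the maximum norm. Define the radial spectral measure of the intensity by
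$$F(B)=\frac1{(2\pi)^d|D|}\int_{\|\omega\|\in B}|\hat\lambda(\omega)|^2d\omega,\qquad \hat\lambda(\omega)=\int e^{-i\omega^Tx}\lambda(x)\,dx.$$

**[N]** Either (a) $|D|h\to0$; or (b) $\operatorname{diam}(D)^d\le C_0|D|$ and $\alpha_X(s;h^{-1},\infty)\le C_0h^{-1}s^{-d-\varepsilon}$ for $s\ge1$.

**[S]** $F((T,\infty))\le C_0^2T^{-2\beta}$ for $T\ge1$.

Condition N(a) covers many replicates in a fixed window, and N(b) covers growing windows with any $m$. For $\beta=0$, condition S follows from C1 by Plancherel's identity. Up to the constant, it also follows from $\|\lambda(\cdot+v)-\lambda\|_2^2\le C|D|\|v\|^{2\beta}$. It therefore holds with $\beta=1/2$ if $\lambda$ has total variation $O(|D|)$, which permits jumps, and with $\beta=1$ if $\lambda$ is uniformly Lipschitz. Both statements refer to $\lambda$ extended by zero.

Under C1–C5, equation (2.2) has a unique root for large $n$, and $g^*-g(r)\to0$. The bias is $O(h^{p+1})$ if $\log g$ has $p+1$ uniformly bounded derivatives near $r$; see Appendix A. Our first result concerns the denominator.

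**Lemma 3.1.** *Let $\tau=(d-1)/2+2\beta$. Under C1, C3 and S, if $Lh\le1$, then*
$$\mathbb E\sup_{|t-r|\le h}|\tilde\gamma(t)-\gamma(t)|=O\big(\sqrt{L/N}+L^{-\tau}\big).$$

**Theorem 3.1.** *Assume C1–C5 and N.*

*(a) $\sqrt{Nh}\,(\hat g-g^*)/\sigma_1\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*(b) If in addition S holds, $Lh\to0$ and $NhL^{-2\tau}\to0$, then*
$$\sqrt{Nh}\,(\tilde g-g^*)/\sigma_0\xrightarrow{\mathcal D}\mathcal N(0,1).$$
*The choice $L=\lceil N^{1/(d+4\beta)}\rceil$ meets both requirements whenever $Nh^{d+4\beta}\to0$.*

Both proofs are in Appendix A.

**Remark 3.1.** Part (a) has the conclusion of Theorem 3.1 of Xu et al. (2020), and C3 plays the role of their integrability conditions. For fixed $m$, they bound the normalized joint intensities up to order $2(2+\lceil\delta\rceil)$, where $\delta>2d/\varepsilon$, and they require the mixing bound without the factor $h^{-1}$. In other respects their statement is broader. It allows lags near zero, has no condition on the shape of $D$, and dispenses with mixing whenever $m\to\infty$.

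#### 3.1.1. Which bandwidths are covered?

For $d\ge2$ and an intensity that is merely bounded, part (b) applies when $N^{-1}\ll h\ll N^{-1/d}$. Confidence intervals for $g(r)$ are usually based on bandwidths with $Nh^{2p+3}\to0$. All of these are covered as soon as $d+4\beta\ge2p+3$. The following properties of $\lambda$ suffice.

| | $d=1,2$ | $d=3$ |
|---|---|---|
| local constant | bounded variation | bounded |
| local linear | Lipschitz | bounded variation |

### 3.2. Efficiency bounds

Let $m$ be fixed and let $D$ be cubes with $|D|\to\infty$. We first describe the laws near which the bounds hold.

Take $0\le w\in C_c^\infty(\mathbb R^d)$ such that $B=\{w>0\}$ contains two points at distance $r$. Let $Z$ be a bounded, nonnegative, measurable random field on $B$ with
$$\mathbb EZ(x)=1,\qquad \mathbb EZ(x)Z(y)=g_\circ(\|x-y\|),$$
where $g_\circ$ is Lipschitz and $g_0=g_\circ(r)>0$. Translate $B$ by a fixed lattice so sparse that the translates are more than $\operatorname{diam}B$ apart. The $J\asymp|D|$ translates inside $D$ are called *blocks*. Under $P_\circ$, each block carries an independent copy of the Cox process driven by $wZ$, and there are no other points.

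The choice $Z=1$ gives an inhomogeneous Poisson process. Every $g_0>0$ can occur. To see this, let $B$ consist of two balls of radius $r/8$ with centers $r$ apart, and let $Z$ be constant on each ball, with exchangeable values whose product has mean $g_0$.

Let $\mathcal P_n$ be the set of laws of $X$ that satisfy C1–C3, C5, N(b) and S, and for which $g(r)$, $Q_1$ and $Q_2$ are within $\zeta_n$ of their values under $P_\circ$. Uniformly over $\mathcal P_n$, the variances (3.1) converge to limits $\bar\sigma_0^2$ and $\bar\sigma_1^2=\bar\sigma_0^2\{1+g_0/(m-1)\}$.

For an arbitrary estimator $\check g$, put $T_P=\sqrt{Nh}\{\check g-g^*(P)\}$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and define
$$\mathcal R_n=\inf_{\check g}\sup_{P\in\mathcal P_n}\mathbb E_P\,\ell(T_P).$$
Write $[x]_y$ for $x$ clipped to $[-y,y]$. We call $\check g$ *asymptotically unbiased* if
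$$\lim_{y\to\infty}\limsup_n\sup_{P\in\mathcal P_n}\big\{|\mathbb E_P[T_P]_y|+P(|T_P|>y)\big\}=0 .$$

**Theorem 3.2.** *In this setting, assume C4, let $C_0$ be sufficiently large, and let $h+(Nh)^{-1/2}=o(\zeta_n)$. Let $G$ be standard normal.*

*(a) If $Nh^{d+4\beta}\to0$, then $\mathcal R_n\to\mathbb E\ell(\bar\sigma_0G)$, and $\tilde g$ with $L$ as in Theorem 3.1 attains this limit. The limit is the same if the intensity is known to be that of $P_\circ$.*

*(b) If $Nh^{d+4\beta}\to\infty$, then $\mathcal R_n\to\mathbb E\ell(\bar\sigma_1G)$, and $\hat g$ attains this limit.*

*(c) If $\liminf Nh^{d+4\beta}>0$, then every asymptotically unbiased estimator satisfies*
$$\lim_{y\to\infty}\liminf_n\mathbb E_{P_\circ}[T_{P_\circ}]_y^2\ \ge\ \bar\sigma_1^2 .$$

The proof is in Appendix B. Combining Theorem 3.1(b) with part (c), applied along a subsequence, gives an exact criterion.

**Corollary 3.1.** *In the setting of Theorem 3.2, an estimator with $T_{P_n}\xrightarrow{\mathcal D}\mathcal N(0,\bar\sigma_0^2)$ along every sequence $P_n\in\mathcal P_n$ exists if and only if $m|D|h^{d+4\beta}\to0$.*

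**Remark 3.2.** The obstruction does not rely on rough PCFs. The proof of (c) multiplies $g_\circ$ by a function whose first $p+1$ derivatives are $O\{\delta(Nh^{2p+3})^{-1/2}\}$, where $\delta$ is arbitrarily small. For smooth $g_\circ$ and the usual bandwidth $h\asymp N^{-1/(2p+3)}$, the alternatives therefore have $p+1$ uniformly bounded derivatives near $r$.

### 3.3. Estimating the variances

The matrix $\hat Q_k=h^{k-1}\hat\nu(K_h^kA_hA_h^T)$ is unbiased for $Q_k$. By (A.2) below, its entries have variance $O\{(Nh)^{-1}\}$. Substituting $\hat Q_k$ and $\hat g$ in (3.1) thus gives consistent estimators of $\sigma_0$ and $\sigma_1$, and Theorem 3.1 remains true after studentization. This holds already for $m=2$.

## 4. Discussion

With a fixed number of replicates, the optimal variance takes one of two values. Below the threshold, no admissible intensity can make $\gamma$ vary detectably on the scale $h$. Above it, oscillations of wavelength about $h$ can imitate a local change in $g$. The pairs between replicates then carry all the first-order information that separates the two explanations.

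The efficiency statements compare estimators with a common smoothing bias, so they do not address the choice of $K$, $p$ or $h$. At the threshold itself we have not determined the minimax risk over biased estimators. Data-driven selection of $L$ and finite-sample performance also remain to be studied. We note that $L=\lceil1/\{h\log(1/h)\}\rceil$ does not involve $\beta$ and is valid whenever $Nh^{d+4\beta}=O(h^c)$ for some $c>0$.

## Appendix A: Proofs of the limit theorems

Below, $C$ denotes constants that do not depend on $n$, and $n$ is large. By C1, $\gamma$ is uniformly bounded on $[0,R]$.

### A.1. Three technical lemmas

**Lemma A.1.** *Assume C1, C2, C4 and C5. Let $\nu_n$ be random positive measures, $y_n$ random vectors, and $\theta_n$ nonrandom vectors with $\theta_n-e\log g(r)\to0$. Suppose that*
$$\nu_n(K_hA_hA_h^T)=Q_1+o_p(1),\qquad U_n:=y_n-\nu_n(f_{\theta_n})=o_p(1).$$
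*With probability tending to one, $y_n=\nu_n(f_\theta)$ has a unique root $\theta$. It satisfies $\|\theta-\theta_n\|\le C\|U_n\|$ and*
$$\exp(e^T\theta)-\exp(e^T\theta_n)=\{e^TQ_1^{-1}+o_p(1)\}U_n .$$

*Proof.* The roots are the critical points of the convex function $\nu_n\{K_h\exp(\theta^TA_h)\}-\theta^Ty_n$. Since $A_h$ is bounded on the support of $K_h$, the Hessian lies between the two matrices
$$\exp\{\pm C\|\theta-e\log g(r)\|\}\;g(r)\,\nu_n(K_hA_hA_h^T).$$
With probability tending to one, the function is therefore strictly convex, and uniformly strongly convex on the unit ball about $\theta_n$. Its gradient at $\theta_n$ is $-U_n$, so it has a unique critical point, within $C\|U_n\|$ of $\theta_n$. Between these two points the Hessian is $g(r)Q_1+o_p(1)$, which gives the expansion. ∎

Take $\nu_n=\gamma\,dt$ and $y_n=\int f_0g\gamma$. The choice $\theta_n=e\log g(r)$ shows that $\theta^*$ exists and that $\theta^*-e\log g(r)\to0$. For smooth $g$, choosing the rescaled Taylor coefficients of $\log g$ gives $U_n=O(h^{p+1})$, and hence the stated bias.

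For the next lemma, fix $q$ and form the union of $q$ replicates, each point being labelled by its replicate. For a function $H$ of two labelled points, let $\Sigma(H)=\sum^{\ne}H(x,y)$, summed over this union.

**Lemma A.2.** *Assume C1 and C3, and let $f\in L^2[0,R]$. If $|H(x,y)|\le1_E(x)|f(\|x-y\|)|$ and $|H'(x,y)|\le|f(\|x-y\|)|$, then*
$$\operatorname{Cov}\{\Sigma(H),\Sigma(H')\}=\mathbb E\sum^{\ne}H(x,y)\{H'(x,y)+H'(y,x)\}+O(|E\cap D|\,\|f\|_1^2).\tag{A.1}$$
*Moreover, uniformly in $m\ge2$,*
$$\operatorname{Var}\hat\nu(f)\le\frac CN\Big(\frac{\|f\|_2^2}m+\|f\|_1^2\Big)\le\frac{C\|f\|_2^2}N.\tag{A.2}$$

*Proof.* Classify the terms of $\Sigma(H)\Sigma(H')$ by the number of points shared by the two pairs. Two shared points give the displayed expectation. One shared point gives $O(|E\cap D|\|f\|_1^2)$, by C1 and the bound $\int_{\mathbb R^d}|f(\|u\|)|du\le C\|f\|_1$.

For disjoint pairs $(x,x+u)$ and $(y,y+v)$, subtract the product of the means. Both resulting densities are products, over labels, of bounded joint intensities. By telescoping, their difference is bounded by a constant times a sum of integrands of the form in C3. Integrating over $y$, and then over $x,u,v$, proves (A.1).

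Now let $T_{ij}$ be the sum of $f(\|x-y\|)$ over $X_i\times X_j$. By (A.1),
$$\operatorname{Var}T_{12}\le C|D|\|f\|_2^2,\qquad |\operatorname{Cov}(T_{12},T_{13})|\le C|D|\|f\|_1^2.$$
The variance of $\sum_{i\ne j}T_{ij}$ has $O(m^2)$ terms of the first kind and $O(m^3)$ of the second. All other terms vanish, which proves (A.2). ∎

**Lemma A.3.** *Assume C1–C3 and N. Let $a,b$ be uniformly bounded functions that vanish outside $[r-h,r+h]$, and put*
$$T=\sqrt{N/h}\,\{\hat\mu(a)-\hat\nu(b)\},\qquad v=\frac2h\int\Big(a^2g+\frac{b^2}{m-1}\Big)\gamma .$$
*Then $\operatorname{Var}T=v+o(1)$. If $\liminf v>0$, then $(T-\mathbb ET)/\sqrt v\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*Proof.* We divide the data into cells so small that a cell rarely contains two relevant pairs. Truncation then replaces the use of higher moments.

*Step 1: reduction.* By passing to subsequences, assume that $m$ is constant or tends to infinity, and that $|D|h$ tends to zero or is bounded away from zero. If $m$ is constant, call the labelled union of all replicates a *unit*. If $m\to\infty$, the term in $b$ has variance $O(m^{-1}+h)$ by (A.2). We may then take $b=0$ and call each replicate a unit.

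In both cases $\sqrt{Nh}\,T$ is a sum over independent units of statistics $\Sigma(H)$. Here $H(x,y)$ vanishes unless $x$ precedes $y$ lexicographically. For such pairs it equals $2a(\|x-y\|)$ if the labels agree, and $-2b(\|x-y\|)/(m-1)$ otherwise. By (A.1), the variance of this sum is $Nhv+O(Nh^2)$.

*Step 2: cells.* If $|D|h\to0$, let each unit be one cell and put $\eta=|D|h$. Otherwise put $\eta=1/\log(1/h)$, and divide each unit by a grid of cubes of side $l=(\eta/h)^{1/d}$, keeping the cubes that meet $D$. In either case $\eta\to0$, and there are $O(Nh/\eta)$ cells. In the second case this count uses the diameter condition. Let $|z-z'|$ be the maximum-norm distance between the grid indices of two cells, taken to be infinite for different units.

Let $W_z$ be the contribution of the pairs whose first point lies in cell $z$. Let $M_z$ count those with distance in $[r-h,r+h]$. Then $\mathbb EM_z\le C\eta$, and (A.1) gives $\operatorname{Var}M_z=\mathbb EM_z+O(\eta h)$. Put $Y_z=W_z1\{M_z\le1\}$. It follows that
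$$|Y_z|\le C,\qquad\mathbb E|Y_z|\le C\eta,\qquad\mathbb E(W_z-Y_z)^2\le C\,\mathbb EM_z(M_z-1)=o(\eta).\tag{A.3}$$

In the grid case, the variables of a cell and its neighbours depend on a cube of volume $(3l+2R)^d\le h^{-1}$. Mixing coefficients are subadditive over independent replicates (Bradley, 2005, Theorem 5.1). By N(b), the coefficient between a cell and all cells at distance at least $k\ge2$ is thus at most $\rho k^{-d-\varepsilon}$, where
$$\rho=C\eta^{-1}l^{-\varepsilon}=o(\eta).$$
The same bound holds between the neighbourhoods of two cells at distance $k\ge4$. If each unit is one cell, take $\rho=0$.

We use the standard covariance inequalities
$$|\operatorname{Cov}(Y,V)|\le C\alpha\|Y\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(Y,V)|\le C\alpha^{1/2}\|Y\|_\infty\|V\|_2,$$
where $\alpha$ is the mixing coefficient between $Y$ and $V$. By (A.1) and the first inequality, the sums of $W_{z'}$ and of $Y_{z'}$ over a shell $k\le|z'-z|<2k$ have variance $O(k^d\eta)$. Suppose that, for $k=2,4,8,\dots$, the variable $V_k$ depends on the cells at distance at least $k$ from $z$ and has variance $O(k^d\eta)$. The second inequality gives, uniformly in $z$,
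$$\sum_k|\operatorname{Cov}(Y_z,V_k)|\le C\sqrt{\rho\eta}\sum_kk^{-\varepsilon/2}=o(\eta).\tag{A.4}$$

*Step 3: truncation.* We claim that $\operatorname{Var}\sum_z(W_z-Y_z)=o(Nh)$. Pairs of cells with $|z-z'|\le1$ contribute $o(Nh)$ by (A.3). The remaining pairs contribute
$$\sum_z\sum_{|z'-z|\ge2}\{\operatorname{Cov}(W_z,W_{z'})-2\operatorname{Cov}(Y_z,W_{z'})+\operatorname{Cov}(Y_z,Y_{z'})\}.$$
For each $z$, the three inner sums are $O(\eta h)$ by (A.1), $o(\eta)$ by (A.4), and $O(\rho)$, respectively. This proves the claim.

*Step 4: normality.* We follow Bolthausen (1982). Put $s^2=Nhv$, $\bar Y_z=Y_z-\mathbb EY_z$, and
$$S=\frac1s\sum_z\bar Y_z,\qquad S_z=\frac1s\sum_{|z'-z|\le1}\bar Y_{z'},\qquad V=\frac1s\sum_z\bar Y_zS_z .$$
Step 3 gives $\mathbb ES^2\to1$. By Bolthausen's Lemma 2, it then suffices to show that $\mathbb E(S-it)e^{itS}\to0$ for every real $t$. Since $|S_z|\le C/s$ and $\sum_z\mathbb E|\bar Y_z|\le Cs^2$, a Taylor expansion gives
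$$\mathbb E(S-it)e^{itS}=it\,\mathbb E(V-1)e^{itS}+\frac1s\sum_z\mathbb E\bar Y_ze^{it(S-S_z)}+O(1/s).$$

We have $\mathbb EV=\mathbb ES^2+O(\rho/\eta)\to1$. The variables $s\bar Y_zS_z$ are bounded and have second moment $O(\eta)$. The mixing bound therefore gives $\operatorname{Var}V\le Cs^{-4}(Nh/\eta)(\eta+\rho)\to0$.

For the middle term, let $S^{(k)}$ be the part of $S$ from cells at distance at least $k$ from $z$. Then $S^{(2)}=S-S_z$, and $S^{(k)}$ is independent of $Y_z$ for large $k$. Telescope and apply (A.4) with $V_k=s(e^{itS^{(k)}}-e^{itS^{(2k)}})$. Each expectation is $o(\eta/s)$, so the middle term is $o(1)$. ∎

### A.2. Proof of Lemma 3.1

Plancherel's identity gives
$$\gamma(t)=t^{d-1}\int\Omega(\varrho t)\,F(d\varrho),\qquad \Omega(x)=\int_{S^{d-1}}\cos(xu_1)\,du.$$
It is classical that $\Omega(x)=\operatorname{Re}\{e^{ix}a(x)\}$ for $x\ge0$, with $|a^{(j)}(x)|\le C_j(1+x)^{-(d-1)/2-j}$ for all $j$ (Sogge, 2017, Section 1.2). For $d=1$ one has $a=2$.

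Since $\chi$ vanishes near zero, every $t$-derivative of $\chi(t)t^{d-1}a(\varrho t)$ is $O\{(1+\varrho)^{-(d-1)/2}\}$. Integrating by parts $j$ times gives
$$\Big|\int\chi\gamma\phi_k\Big|\le C_j\int(1+\varrho)^{-(d-1)/2}\big(1+|\varrho-k\pi/R|\big)^{-j}F(d\varrho).$$
Take $j\ge\tau+2$ and sum over $k>L$. The range $\varrho\le\pi L/(2R)$ contributes $O(L^{1-j})$. The remaining range contributes $O(L^{-(d-1)/2}L^{-2\beta})$ by S. Thus the cosine series of the continuous function $\chi\gamma$ converges absolutely, with remainder $O(L^{-\tau})$ uniformly.

Let $\Delta(t)=(\hat\nu-\mathbb E\hat\nu)\{\chi\sum_{k\le L}\phi_k(t)\phi_k\}$. Orthonormality and (A.2) give $\mathbb E\Delta(t)^2\le CL/N$ and $\mathbb E\Delta'(t)^2\le CL^3/N$. Hence
$$\mathbb E\sup_{|t-r|\le h}|\Delta(t)|\le\mathbb E|\Delta(r)|+\int_{r-h}^{r+h}\mathbb E|\Delta'(t)|\,dt\le C(1+Lh)\sqrt{L/N}.$$
Finally, $\chi=1$ on $[r-h,r+h]$, and taking the positive part cannot increase the distance to $\gamma\ge0$. ∎

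### A.3. Proof of Theorem 3.1

For (a), let $U_n=\hat\mu(f_0)-\hat\nu(f_{\theta^*})$. It has mean zero by (2.2), and it is $O_p\{(Nh)^{-1/2}\}$ by Lemma A.3. Since $\hat Q_1=Q_1+o_p(1)$, Lemma A.1 gives
$$\sqrt{Nh}\,(\hat g-g^*)=\sqrt{Nh}\,e^TQ_1^{-1}U_n+o_p(1).$$
Apply Lemma A.3 with $a=he^TQ_1^{-1}f_0$ and $b=he^TQ_1^{-1}f_{\theta^*}$. On $[r-h,r+h]$, both $g$ and $\exp(\theta^{*T}A_h)$ equal $g(r)+o(1)$. Therefore $v=\sigma_1^2+o(1)$, which is bounded away from zero.

For (b), Lemma 3.1 gives $\sup_{|t-r|\le h}|\tilde\gamma-\gamma|=o_p\{(Nh)^{-1/2}\}$. Consequently
$$\hat\mu(f_0)-\int f_{\theta^*}\tilde\gamma=\hat\mu(f_0)-\mathbb E\hat\mu(f_0)+o_p\{(Nh)^{-1/2}\}.$$
Apply Lemma A.1 with $\nu_n=\tilde\gamma\,dt$, and Lemma A.3 with the same $a$ and with $b=0$. Now $v=\sigma_0^2+o(1)$.

For the stated choice of $L$, the condition $Nh^{d+4\beta}\to0$ gives $Lh\to0$. Also $NhL^{-2\tau}\le Lh$, because $2\tau+1=d+4\beta$. ∎

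## Appendix B: Proof of the efficiency bounds

Theorem 3.1 holds along every sequence $P_n\in\mathcal P_n$, which gives the upper bounds in Theorem 3.2. It remains to prove the lower bounds.

A subscript $\circ$ refers to $P_\circ$. Uniformly in $|s|\le1$, $\gamma_\circ(r+hs)$ converges to some $\gamma_0>0$. With the equivalent kernel $K^*=K\,e^T(\int KAA^T)^{-1}A$, we have
$$\bar\sigma_0^2=2g_0\|K^*\|_2^2/\gamma_0 .$$

### B.1. Local alternatives

Fix $\delta>0$, $M\ge1$ and a nonzero $\psi\in C_c^\infty(-1,1)$. Write $\psi=\psi^{(1)}-\psi^{(0)}$ with nonnegative $\psi^{(j)}\in C_c^\infty(-1,1)$. Constants $C$ may now depend on these functions and on $M$, but not on $\delta$. Put
$$\kappa=0\ \text{ in case (a)},\qquad \kappa=\frac{g_0}{m-1+g_0}\ \text{ in cases (b) and (c)}.$$

The PCF will be perturbed by the functions
$$b^{(j)}(x)=(Nh)^{-1/2}\psi^{(j)}\{(\|x\|-r)/h\},\qquad x\in\mathbb R^d.$$
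Let $b=b^{(1)}-b^{(0)}$, whose Fourier transform $\hat b$ is real and radial. Let $S^{(0)}$ and $S^{(1)}$ be the positive and negative parts of $\kappa(2\pi)^{-d}\hat b(\omega)1\{\|\omega\|\le M/h\}$. Define the radial covariance functions
$$c^{(j)}(x)=\int\cos(\omega^Tx)S^{(j)}(\omega)\,d\omega.$$
Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|b^{(j)}\|_2+\|c^{(j)}\|_2\le CN^{-1/2},\qquad\|c^{(j)}\|_\infty=\int S^{(j)}\le C\kappa(Nh^d)^{-1/2},\tag{B.1}$$
$$\|c^{(1)}-c^{(0)}+\kappa b\|_2\le(h/M)\|\nabla b\|_2\le C_\psi M^{-1}N^{-1/2},\tag{B.2}$$
where $C_\psi$ does not depend on $M$.

For $t\in[0,\delta]$, let $\psi_t=(\delta-t)\psi^{(0)}+t\psi^{(1)}$, and define $b_t$, $S_t$ and $c_t$ in the same way. Consider the random wave
$$\xi(x)=a\cos(\omega^Tx+\varphi),\qquad a^2=2\int S_t,$$
where $\omega$ has density proportional to $S_t$ and $\varphi$ is an independent uniform phase. If $S_t=0$, put $\xi=0$. Then $\mathbb E\xi(x)=0$ and $\mathbb E\xi(x)\xi(y)=c_t(x-y)$. By (B.1),
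$$a^2\le a^2h^{-2\beta}\le C\kappa\delta\,(Nh^{d+4\beta})^{-1/2}.\tag{B.3}$$
This is where the threshold enters. The right side is zero in case (a) and tends to zero in case (b). In case (c) it is at most $C\delta$, and there we take $\delta$ small.

Draw an independent wave for each block, common to all replicates. For each block and replicate, draw an independent copy of $Z$ and put $\Lambda=w(1+\xi)Z$. Given these fields, generate independently on each block and for each replicate the union of two independent processes:

- a Poisson process of pairs $(x,y)$ with intensity $\tfrac12\Lambda(x)\Lambda(y)b_t(x-y)$;
- a Poisson process of single points with intensity $\Lambda(x)\{1-\int\Lambda(y)b_t(x-y)dy\}$.

The second intensity is nonnegative because $\|b_t\|_1\to0$. The union is a Gauss–Poisson process (Milne and Westcott, 1972), and
$$\mathbb E\Big[\prod_x\{1+f(x)\}\,\Big|\,\Lambda\Big]=\exp\Big\{\int\Lambda f+\frac12\iint(\Lambda f)(x)(\Lambda f)(y)\,b_t(x-y)\,dx\,dy\Big\}.\tag{B.4}$$
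Given only the waves, the replicates are independent with a common law $P_{t,\xi}$. Its intensity is $w(1+\xi)$ on each block. Its PCF is $g_\circ(1+b_t)$ at distances up to $\operatorname{diam}B$ and 1 beyond, so it is isotropic.

**Lemma B.1.** *For fixed $t$, with probability tending to one over the waves, $P_{t,\xi}\in\mathcal P_n$. Moreover,*
$$\sqrt{Nh}\,\{g^*(P_{t,\xi})-g^*(P_\circ)\}\xrightarrow{p}\Delta_t:=g_0\int K^*\psi_t .$$

*Proof.* We may assume that $a\le1$ and $b_t\le1$. By (B.4), the joint intensities of order $k\le4$ are at most $10\sup\Lambda^k$. Blocks are independent and have bounded diameter. Hence C1, C3 and N(b) hold with a constant that does not depend on $\psi$, $M$ or $\delta$. On $[r-h,r+h]$ the PCF is $g_0+O\{h+(Nh)^{-1/2}\}$, which gives C2 and the requirement on $g(r)$.

The smooth intensity $\lambda_\circ$ satisfies S. For an integer $k\ge\beta$, the derivatives of order $k$ of $\lambda-\lambda_\circ$ are $O(ah^{-k})$. By Plancherel's identity, the spectral measure of this difference gives $(T,\infty)$ a mass of at most
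$$Ca^2\min\{1,(hT)^{-2k}\}\le Ca^2h^{-2\beta}T^{-2\beta}\le T^{-2\beta},$$
where the last step uses (B.3). So S also holds with a constant that does not depend on $\psi$, $M$ or $\delta$.

For $s$ near $r$, $|D|\gamma(s)$ is a sum of $J$ independent bounded variables. Thus $\operatorname{Var}\gamma(s)=O(1/N)$, while $\mathbb E\gamma(s)=\gamma_\circ(s)\{1+c_t(s)\}$, with $c_t$ read as a function of distance. By (B.1) and the Cauchy–Schwarz inequality,
$$\frac1h\int_{r-h}^{r+h}|\gamma-\gamma_\circ|=O_p\{(Nh)^{-1/2}\}.\tag{B.5}$$
This gives C5 and the requirements on $Q_1$ and $Q_2$.

Finally, apply Lemma A.1 to equation (2.2) for $P_{t,\xi}$, with $\theta_n=\theta^*_\circ$. Using (2.2) for $P_\circ$, we find
$$U_n=\int f_0\,\{g_\circ-\exp(\theta_\circ^{*T}A_h)\}(\gamma-\gamma_\circ)+\int f_0\,g_\circ b_t\gamma .$$
The expression in braces is uniformly $o(1)$. By (B.5), $\sqrt{Nh}\,U_n\xrightarrow{p}g_0\gamma_0\int KA\psi_t$, and the claim follows. ∎

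### B.2. The likelihood ratio

We allow the estimator to use all copies of $Z$, which can only reduce the risk. Let $\bar P_t$ be the joint law of these fields and the point patterns, averaged over the waves. It is a product of $J$ identical factors, one for each block.

Consider one block and condition on its fields $Z_1,\dots,Z_m$. Under $P_\circ$, the labelled union of the replicates is a Poisson process on $B\times\{1,\dots,m\}$, with intensity measure $\pi(dx,i)=w(x)Z_i(x)dx$. Let $I_k$ be its multiple Wiener–Itô integrals. For symmetric square-integrable $u,u'$ and for $-1<f\le0$,
$$\mathbb EI_k(u)I_j(u')=1\{j=k\}\,k!\,\langle u,u'\rangle,\qquad e^{-\pi(f)}\prod_x\{1+f(x)\}=\sum_{k\ge0}\frac{I_k(f^{\otimes k})}{k!}\tag{B.6}$$
(Last and Penrose, 2018, Chapters 12 and 18). Inner products and unmarked norms of kernels are those of $L^2(\pi^k)$. For labelled points, let $\tilde b_t(x,y)$ equal $b_t(x-y)$ if the labels agree and zero otherwise. Let $c_t(x,y)=c_t(x-y)$ for all labels.

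**Lemma B.2.** *On one block, the likelihood ratio of $\bar P_t$ with respect to $P_\circ$ is $1+V_t+R_t$, where $V_t=\frac12I_2(c_t+\tilde b_t)$, $\mathbb E_\circ R_t=0$, and*
$$J\,\mathbb E_\circ V_t^2\le C\delta^2,\qquad J\,\mathbb E_\circ R_t^2\le C\delta^2(a^2+\delta N^{-1/2}).$$

*Proof.* Condition on the fields, and multiply (B.4) over the replicates. Expanding the exponential and averaging over the wave gives
$$\bar{\mathbb E}_t\Big[e^{-\pi(f)}\prod_x\{1+f(x)\}\Big]=\sum_{k\ge0}\frac{\langle u_k,f^{\otimes k}\rangle}{k!},\tag{B.7}$$
where
$$u_k(x_1,\dots,x_k)=\sum_{E\subset\{1,\dots,k\}}\mathbb E\Big[\prod_{i\in E}\xi(x_i)\prod_{i\notin E}\{1+\xi(x_i)\}\Big]\sum_{\mathfrak m}\prod_{\{i,i'\}\in\mathfrak m}\tilde b_t(x_i,x_{i'}).$$
Here $\mathfrak m$ runs over the perfect matchings of the complement of $E$. In particular,
$$u_0=1,\qquad u_1=0,\qquad u_2=c_t+\tilde b_t+c_t\tilde b_t.$$

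Let $\xi'$ be an independent copy of $\xi$. Put $\epsilon=C\delta N^{-1/2}$ and $\bar\epsilon=\epsilon+Ca^2$. By (B.1), the constants can be chosen so that
$$4\|\tilde b_t\|\le\epsilon,\qquad\mathbb E\,\pi(\xi\xi')^2=\|c_t\|^2\le\epsilon^2,\qquad|\pi(\xi\xi')|\le\bar\epsilon .$$

Consider a term of $u_k$ with $k\ge3$, $|E|=j$ and $k-j=2l$. Write the square of the expectation as an expectation over $(\xi,\xi')$, and integrate over the variables indexed by $E$. The result is at most $4^{2l}\,\mathbb E|\pi(\xi\xi')|^j$. The sum over matchings has norm at most $(2l-1)!!\,\|\tilde b_t\|^l$, and $\{(2l-1)!!\}^2\le k!$. The squared norm of the term is therefore at most
$$k!\,\epsilon^{2l}\,\mathbb E|\pi(\xi\xi')|^j\le k!\,\epsilon^2\bar\epsilon^{\,k-2}.$$
For $l=0$, the last step uses the bound on the second moment of $\pi(\xi\xi')$.

There are at most $2^k$ terms, and we may assume $\bar\epsilon\le1/8$ by (B.3). Hence
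$$\sum_{k\ge3}\frac{\|u_k\|^2}{k!}\le\sum_{k\ge3}4^k\epsilon^2\bar\epsilon^{\,k-2}\le128\,\epsilon^2\bar\epsilon .$$
So $\mathcal L=\sum_kI_k(u_k)/k!$ converges in $L^2$. By (B.6) and (B.7), the finite signed measure $\mathcal L\,dP_\circ$ has the same Laplace functional as $\bar P_t$. The two measures therefore coincide. The stated bounds follow from (B.6), $\|c_t\tilde b_t\|\le a^2\epsilon$ and $J\le CN$. ∎

### B.3. Proof of Theorem 3.2

Both $\Delta_t$ and $V_t$ are affine in $t$. Write $\Delta_t=\Delta_0+t\dot\Delta$ and $V_t=V_0+t\dot V$, so that $\dot\Delta=g_0\int K^*\psi$.

Up to the error (B.2), the kernel of $2\dot V$ is $(1-\kappa)b$ for equal labels and $-\kappa b$ for unequal labels. Also
$$J\iint w(x)w(y)b(x-y)^2\,dx\,dy\to\gamma_0\|\psi\|_2^2/m.$$
Averaging (B.6) over the fields gives $\limsup_nJ\,\mathbb E_\circ\dot V^2\le\mathcal I_M$, where, as $M\to\infty$,
$$\mathcal I_M\to\mathcal I=\tfrac12\gamma_0\|\psi\|_2^2\,\{g_0(1-\kappa)^2+(m-1)\kappa^2\}.$$
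The expression in braces equals $g_0$ in case (a), and $g_0/\{1+g_0/(m-1)\}$ in the other cases. Hence, as $\psi\to K^*$ in $L^2$,
$$\dot\Delta^2/\mathcal I\to\bar\sigma_0^2\ \text{ in case (a)},\qquad\dot\Delta^2/\mathcal I\to\bar\sigma_1^2\ \text{ in cases (b) and (c)}.\tag{B.8}$$

*Parts (a) and (b).* For a bounded symmetric kernel $u$,
$$I_2(u)=\sum^{\ne}u(x,y)-2\sum_x\pi\{u(x,\cdot)\}+\pi^2(u).$$
The total mass of $\pi$ is bounded. Hölder's inequality and the Mecke formula therefore give
$$\mathbb EI_2(u)^4\le C\int u^4\,d\pi^2\le C\|u\|_\infty^2\|u\|^2.$$
In the present cases $a\to0$ and $\|b_t\|_\infty\to0$. Thus $J\,\mathbb E_\circ V_t^4\to0$, and Lemma B.2 gives $J\,\mathbb E_\circ R_t^2\to0$.

Pass to a subsequence along which $J\operatorname{Var}(V_0,\dot V)$ converges. By Lyapunov's theorem, the sum of $(V_0,\dot V)$ over the blocks converges to a centered Gaussian vector $(G_0,\dot G)$ with $\mathbb E\dot G^2\le\mathcal I_M$. Put $G_t=G_0+t\dot G$.

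Summing over blocks, the same moment bounds give $\sum R_t\to0$, $\sum(V_t+R_t)^2\to\mathbb EG_t^2$ and $\max|V_t+R_t|\to0$ in probability. Hence, under $P_\circ$ and jointly for finitely many $t$,
$$\log\frac{d\bar P_t}{dP_\circ}\xrightarrow{\mathcal D}G_t-\tfrac12\mathbb EG_t^2 .$$
The experiments $(\bar P_t)_{0\le t\le\delta}$ thus converge to a Gaussian shift with information $\mathbb E\dot G^2\le\mathcal I_M$.

The loss is bounded and uniformly continuous. By Lemma B.1, for each $t$ and every estimator,
$$\sup_{P\in\mathcal P_n}\mathbb E_P\,\ell(T_P)\ge\bar{\mathbb E}_t\,\ell(T_{P_\circ}-\Delta_t)-o(1).$$
The asymptotic minimax theorem (Le Cam, 1972) states that the supremum, over finite parameter sets, of the lower limit of the maximal risk is at least the minimax risk of the limit experiment. So $\liminf\mathcal R_n$ is at least the minimax risk for estimating $\dot\Delta t$ from one $\mathcal N(t,1/\mathcal I_M)$ observation with $t\in[0,\delta]$.

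As $\delta\to\infty$, this risk tends to $\mathbb E\ell(\dot\Delta\,\mathcal I_M^{-1/2}G)$. Now let $M\to\infty$ and use (B.8). In case (a) we have $\xi=0$, so the bound also holds when the intensity is known.

*Part (c).* Let $\mathcal L_t$ be the likelihood ratio for all blocks, and put $U_t=V_t+R_t$. Since $J\,\mathbb E_\circ U_t^2\le C\delta^2$ and $\delta$ is small,
$$\mathbb E_\circ\mathcal L_t\mathcal L_{t'}=(1+\mathbb E_\circ U_tU_{t'})^J=1+J\,\mathbb E_\circ U_tU_{t'}+O(\delta^4).$$
Therefore $\mathbb E_\circ(\mathcal L_\delta-\mathcal L_0)^2=J\,\mathbb E_\circ(U_\delta-U_0)^2+O(\delta^4)$. As $a^2\le C\delta$, Lemma B.2 yields
$$\limsup_n\{\mathbb E_\circ(\mathcal L_\delta-\mathcal L_0)^2\}^{1/2}\le\delta\,\mathcal I_M^{1/2}+C\delta^{3/2}.\tag{B.9}$$

For real $x$ and $\Delta$,
$$\big|[x+\Delta]_y-[x]_y-\Delta\big|\le|\Delta|\,1\{|x|>y-|\Delta|\}.$$
Lemma B.1 and asymptotic unbiasedness thus imply
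$$\lim_{y\to\infty}\limsup_n\big|\bar{\mathbb E}_t[T_{P_\circ}]_y-\Delta_t\big|=0,\qquad t=0,\delta .$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\big(\bar{\mathbb E}_\delta[T_{P_\circ}]_y-\bar{\mathbb E}_0[T_{P_\circ}]_y\big)^2\le\mathbb E_\circ(\mathcal L_\delta-\mathcal L_0)^2\;\mathbb E_\circ[T_{P_\circ}]_y^2 .$$
Combining these facts with (B.9), we obtain
$$\lim_{y\to\infty}\liminf_n\mathbb E_\circ[T_{P_\circ}]_y^2\ \ge\ \frac{\dot\Delta^2}{(\mathcal I_M^{1/2}+C\delta^{1/2})^2}.$$
Let $\delta\to0$, then $M\to\infty$, and use (B.8). ∎

## References

Baddeley, A. J., Møller, J., and Waagepetersen, R. (2000), "Non- and semi-parametric estimation of interaction in inhomogeneous point patterns," *Statistica Neerlandica*, 54, 329–350.

Baxter, E. J. and Rozo, E. (2013), "A maximum likelihood approach to estimating correlation functions," arXiv:1305.4613.

Bolthausen, E. (1982), "On the central limit theorem for stationary mixing random fields," *Annals of Probability*, 10, 1047–1050.

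Bradley, R. C. (2005), "Basic properties of strong mixing conditions. A survey and some open questions," *Probability Surveys*, 2, 107–144.

Heinrich, L. (1988), "Asymptotic Gaussianity of some estimators for reduced factorial moment measures and product densities of stationary Poisson cluster processes," *Statistics*, 19.

Heinrich, L. and Klein, S. (2014), "Central limit theorems for empirical product densities of stationary point processes," *Statistical Inference for Stochastic Processes*, 17, 121–138.

Jalilian, A., Guan, Y., and Waagepetersen, R. (2019), "Orthogonal series estimation of the pair correlation function of a spatial point process," *Statistica Sinica*, 29, 769–787.

Keihänen, E., Kurki-Suonio, H., Lindholm, V., et al. (2019), "Estimating the galaxy two-point correlation function using a split random catalog," *Astronomy & Astrophysics*, 631, A73.

Last, G. and Penrose, M. (2018), *Lectures on the Poisson Process*, Cambridge University Press.

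Le Cam, L. (1972), "Limits of experiments," *Proceedings of the Sixth Berkeley Symposium*, 1, 245–261.

Mastrilli, G. (2025), "Minimax estimation of the structure factor of spatial point processes," arXiv:2511.14551.

Milne, R. K. and Westcott, M. (1972), "Further results for Gauss–Poisson processes," *Advances in Applied Probability*, 4, 151–176.

Neyman, J. and Scott, E. L. (1948), "Consistent estimates based on partially consistent observations," *Econometrica*, 16, 1–32.

Ritov, Y. and Bickel, P. J. (1990), "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, 18, 925–938.

Schoenberg, I. J. (1938), "Metric spaces and completely monotone functions," *Annals of Mathematics*, 39, 811–841.

Shaw, T., Møller, J., and Waagepetersen, R. (2021), "Globally intensity-reweighted estimators for K- and pair correlation functions," *Australian & New Zealand Journal of Statistics*, 63, 93–118.

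Sogge, C. D. (2017), *Fourier Integrals in Classical Analysis*, 2nd ed., Cambridge University Press.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646–664.

Xu, G., Zhao, C., Jalilian, A., Waagepetersen, R., Zhang, J., and Guan, Y. (2020), "Nonparametric estimation of the pair correlation function of replicated inhomogeneous point processes," *Electronic Journal of Statistics*, 14, 3730–3765.
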